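# The Price of One Unknown Clock Value in Finite-Domain Situation Calculus Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

Clocked basic action theories add dense time to the situation calculus. Hofmann, Schupp, and Lakemeyer showed that reachability and Golog program realization are decidable for these theories over finite domains, assuming a completely known initial situation with all clocks at zero. We study how far this assumption can be relaxed. If the initial situation is described by arbitrary clocked sentences, reachability remains decidable. Realization, which asks for one action sequence that succeeds in every model, becomes undecidable. This happens already with two clocks, when the initial value of one of them is the only missing information.

We then classify realization by the number of ground clocks whose resets depend on the state as well as the action. With unrestricted arities, it is 2EXPSPACE-complete with no such clock, 3EXPSPACE-complete with at most one, and undecidable with two. The upper bounds allow any number of other clocks and of unknown initial values.

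## 1 Introduction

An agent that works under timing constraints does not always see the start of the processes it deals with. A robot may enter a kitchen where coffee is already brewing, or take over a task whose timer was started by someone else. The situation calculus (SC) is designed to accommodate such gaps in knowledge, because it describes the initial situation by a logical theory that may have many models.

Hofmann, Schupp, and Lakemeyer [9] introduced *clocked basic action theories* (BATs), in which real-valued fluents behave like the clocks of a timed automaton. Over finite domains, they proved that reachability and Golog program realization are decidable. They assume complete information about the initial situation and, as a simplification, that every clock starts at zero.

Without these assumptions, the two problems differ. Reachability allows a different action sequence in every model, and we show that it remains decidable. A realization must work in all models at once. Its difficulty depends on the number of *conditional* clocks, that is, ground clocks whose reset condition consults the state.

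| Conditional clocks | Realization | Clocks used by the lower bound |
|---|---|---|
| none | 2EXPSPACE-complete | three |
| at most one | 3EXPSPACE-complete | one |
| two | undecidable | two |

Here the domain is finite, arities are part of the input, and constants are written in binary. All three lower bounds use only the constants 0 and 1. Their theories arise from theories in the sense of [9] by deleting a single axiom $x(S_0)=0$. The upper bounds allow any initial description by clocked sentences.

The lower bounds rest on the observation that an action sequence divides the possible initial values of a clock into intervals, and that each interval can check a different part of the sequence. For the upper bounds, we show that with at most one conditional clock a bounded number of such divisions suffices.

After a discussion of earlier work in Section 2, Section 3 fixes the setting. Section 4 gives the lower bounds and Section 5 the matching decision procedures. Section 6 concludes. Proofs that are only outlined or omitted in the main text are given in full in Appendix A.

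## 2 Related Work

Finding one plan for all possible initial states is known as conformant planning. Haslum and Jonsson [8] showed that it is EXPSPACE-complete for propositional domains, and Rintanen [14] showed the same for deterministic actions. We borrow from this work the idea that different possible worlds watch different cells of a Turing machine. There, the input bounds the number of initial worlds. In our construction, the plan itself determines how many worlds are distinguished. We also use nested counters in the manner of Stockmeyer [15].

For timed automata, Alur and Dill [2] proved that universality is undecidable, and we use their layout of one machine configuration per time unit. Ouaknine and Worrell [12] showed that universality over finite words is decidable with one clock, although it is not primitive recursive [1, 10]. The hardness proofs use nondeterministic choices throughout a run. A BAT is deterministic, so its only choice is the initial one. In the other direction, the one-clock procedure neither covers additional unknown clocks nor gives an elementary bound. Our upper bounds use the stacking of time units that Ouaknine, Rabinovich, and Worrell [11] developed for time-bounded verification. Realization has no time bound, and we add a cutting argument that preserves all successful continuations.

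The closest problem we know of is synchronization. Doyen et al. [7] showed that it is PSPACE-complete for deterministic timed automata and undecidable for nondeterministic ones. In that problem every valuation is initial, and a long first delay makes all valuations indistinguishable. In our setting, an action may be due before the uncertainty has expired.

Other undecidability results rely on an adversarial environment under partial observation [4], on a search for suitable parameter values [3], or on arithmetic between clocks [9, 16]. Our two-clock construction uses none of these features.

## 3 Clocked Theories with Incomplete Information

We use the SC with initial situation $S_0$ and successor function $\mathrm{do}$. There are finitely many object constants, subject to unique names and domain closure. There are also finitely many action types, rigid predicates, relational fluents, and *clocks*, all with object arguments. Clocks are functional fluents with values in $\mathbb R_{\ge0}$. An additional action $\mathit{wait}(t)$ lets time pass. Time has its standard interpretation, and every real number is available as a ground term.

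### 3.1 Basic Action Theories

A *clock comparison* has the form $f(\vec o,s)\bowtie v$ with $v\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. A *clocked formula* is built from clock comparisons and atoms without time terms, using Boolean connectives and quantifiers over objects. It is *time-independent* if it contains no clock comparison.

**Definition 1.** An *uncertain clocked BAT* $\mathcal D$ consists of the foundational, unique name, and domain closure axioms, together with the following, where all right-hand sides are uniform in $s$.

1. Precondition axioms $\mathrm{Poss}(A(\vec o),s)\equiv\phi_A(\vec o,s)$ with clocked $\phi_A$, and $\mathrm{Poss}(\mathit{wait}(t),s)\equiv t\ge0$.
2. For each relational fluent, a successor state axiom (SSA) $R(\vec o,\mathrm{do}(a,s))\equiv\phi_R(\vec o,a,s)$ with clocked $\phi_R$.
3. For each clock $f$, an SSA under which $\mathit{wait}(t)$ adds $t$ to $f(\vec o)$. Any other action $a$ sets $f(\vec o)$ to zero if a time-independent *reset condition* $\phi_f(\vec o,a,s)$ holds, and leaves it unchanged otherwise.
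4. A satisfiable finite set $\mathcal D_0$ of clocked sentences uniform in $S_0$.

A ground clock is *conditional* if its reset condition mentions a fluent or a rigid predicate, and *unconditional* otherwise.

The theories of [9, Definition 6] additionally require that $\mathcal D_0$ determines every atom and sets all clocks to zero. Whenever we count clocks, we count ground clocks.

A *world* is a truth assignment to the ground atoms, together with a clock valuation, that satisfies $\mathcal D_0$. Every model of $\mathcal D$ determines a world, and every world extends to a model by applying the SSAs along the tree of situations, as in [13].

### 3.2 Reachability and Realization

A clocked formula $\phi$ is *reachable* if $\mathcal D\models\exists s.\,\mathrm{Exec}(s)\wedge\phi[s]$, where $\mathrm{Exec}(s)$ says that every action leading to $s$ was possible.

A *program* is a pair $\Delta=(\mathcal D,\delta)$ with

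$$\delta::=\alpha\mid \mathit{wait}()\mid\phi?\mid\delta;\delta\mid(\delta|\delta)\mid\pi x.\delta\mid\delta^*\mid\delta\|\delta .$$

Tests are clocked formulas, and $\pi$ ranges over objects. We use the ConGolog semantics [6] in the form given in [9]:

- A possible action $\alpha$ steps to $\mathit{nil}=\mathrm{True}?$, and $\mathit{wait}()$ does so by any $\mathit{wait}(t)$ with $t\ge0$. Neither is final.
- A test has no step and is final iff it holds.
- $\delta_1;\delta_2$ steps in $\delta_1$, or behaves as $\delta_2$ if $\delta_1$ is final. $\delta_1\|\delta_2$ steps in either part. Both are final iff both parts are.
- A choice, by $|$ or $\pi$, has the steps of its alternatives and is final iff one of them is.
- $\delta^*$ is final, and steps to $\gamma;\delta^*$ whenever $\delta$ steps to $\gamma$.

**Definition 2.** A ground action sequence $\vec\alpha$ is a *realization* of $\Delta$ if

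$$\mathcal D\models\exists\delta',s'.\ \mathrm{Trans}^*(\delta,S_0,\vec\alpha,\delta',s')\wedge\mathrm{Final}(\delta',s').$$

The *realization problem* asks whether such a sequence exists.

This is the usual notion of offline execution [6]. Under complete information, it agrees with the definition in [9].

**Example 3.** A robot finds a pot that is already brewing, with a clock $c$ measuring the brewing time. The action $\mathit{eBrew}$ makes the coffee $\mathit{Good}$ iff $2\le c\le3$. Consider the program $\mathit{wait}();\mathit{eBrew};\mathit{Good}?$.

If $\mathcal D_0$ states $c(S_0)\le1$, then waiting for two time units gives a realization. If it only states $c(S_0)\le2$, then $\mathit{Good}$ is still reachable, by waiting for $2-c(S_0)$. However, there is no realization, since its delay $\tau$ would have to satisfy both $\tau\ge2$ and $\tau+2\le3$.

## 4 Realization with One Unknown Value

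We first describe how a theory can check a timed word, and then how its worlds can share the task of checking a computation.

### 4.1 Monitors

A *timed word* is a sequence $(a_1,t_1)\cdots(a_\ell,t_\ell)$ of letters with timestamps $0\le t_1\le\dots\le t_\ell$. A *monitor* is a deterministic procedure that reads a timed word. Its memory consists of Boolean variables, clocks, and a constant number of registers with $2^n$ bits, where $n$ is given in unary.

At each letter, a monitor may compare clocks with 0 or 1, compare registers for equality, and test a register for zero or for its maximal value. Depending on Boolean combinations of these tests and its variables, it updates variables, increments or copies registers, and resets clocks. It may also *require* such a combination to hold. It accepts if no requirement was violated and a designated variable is true at the end.

Variables have fixed initial values, and registers and clocks start at zero. The only exception is one clock $x$, whose initial value is arbitrary.

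**Lemma 4.** *Given a monitor, one can construct in polynomial time a program $\Delta$ with the same clocks, such that $\Delta$ has a realization iff some timed word starting at time 0 is accepted for every initial value of $x$. The initial theory fixes everything except $x(S_0)$. Clocks that the monitor resets at every letter, or never, are unconditional.*

We may therefore identify worlds with initial values of $x$, each running its own copy of the monitor.

Let $\mathcal M$ be a deterministic one-tape Turing machine with input $u$. Configurations are words over the alphabet $\Gamma$ of tape symbols and state–symbol pairs. An accepting configuration is its own successor.

Our letters consist of an *upper* and a *lower* symbol from $\Gamma$, a bit, and a flag. There is also a letter $\mathit{stop}$, which counts as flagged. A *tableau* is a word $r_0\cdots r_h\,\mathit{stop}$ with nonempty *rows* $r_j$, in each of which exactly the first letter is flagged. We consider two conditions.

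- **(H)** The upper track of $r_0$ is the initial configuration, padded with blanks. In each row, the lower track is the successor configuration of the upper track. The lower track of $r_h$ is accepting.
- **(V)** All rows have the same length, and for $j<h$ the lower track of $r_j$ equals the upper track of $r_{j+1}$.

A tableau with (H), (V), and rows of length $m$ exists iff $\mathcal M$ accepts $u$ within $m$ cells. The shape of a tableau and (H) can be checked by a finite automaton of polynomial size. All our monitors run this automaton in every world, so it remains to enforce (V).

### 4.2 Watchers

Initially, every world is *idle*. An idle world that finds $x\ge1$ at a letter of $r_0$ becomes a *watcher*. It regards that letter as its *own* and resets $x$. Idle worlds never reset $x$. From then on, a watcher follows three rules.

- **(W1)** At the letter directly after the one that made it a watcher, it requires $x>0$.
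- **(W2)** At every letter, it requires $x\le1$. If $x=1$, the letter is its own and it resets $x$. Unless this letter is $\mathit{stop}$, it requires the upper symbol to equal the lower symbol of its previous own letter.
- **(W3)** A watcher of the very first letter requires that a letter is its own iff it is flagged.

**Example 5.** Suppose that $r_0$ has three letters, at times $0$, $\frac13$, and $\frac23$. Their watchers are the worlds with initial values in $[1,\infty)$, $[\frac23,1)$, and $[\frac13,\frac23)$, respectively. Every further letter before time 1 would obtain its own interval of watchers.

**Lemma 6.** *Consider a timed tableau that starts at time 0, and let $m=|r_0|$.*

1. *Suppose that (W1)–(W3) hold in every world. Then the letters of $r_0$ have times $0=t_0<\dots<t_{m-1}<1$, and each has a watcher. For all $j\le h$, row $r_j$ contains a letter at time $j+t_i$, and the first such letter is an own letter of the watchers of letter $i$. If no row is longer than $r_0$, then (V) holds.*
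2. *Suppose that (V) holds, that letter $i$ of $r_j$ occurs at time $j+i/m$, and that $\mathit{stop}$ occurs at time $h+1$. Then (W1)–(W3) hold in every world.*

The watchers thus detect every error except the insertion of additional letters. A second clock detects these as well.

**Theorem 7.** *Realization over uncertain clocked BATs is undecidable, even with two clocks, constants 0 and 1, no object arguments, and an initial theory that fixes everything except the value of one clock.*

*Proof Idea.* Each watcher uses a second clock $y$ to check that the letters directly following its own letters are also one time unit apart. This leaves no room for insertions.

With one clock, we can still exclude insertions by counting, and the watchers can help with the count.

**Theorem 8.** *Consider uncertain clocked BATs with constants 0 and 1 and unrestricted arities, whose initial theory fixes everything except the value of one clock. Realization is*

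1. *3EXPSPACE-hard with a single clock, and*
2. *2EXPSPACE-hard with three clocks, none of which is conditional.*

*Proof Idea.* A register divides the word into blocks of $B=2^{2^n}$ letters. For the first claim, the watchers check that the blocks spell consecutive binary numbers, so every row can be forced to have exactly $B2^B$ letters. For the second, each row is one block, and watchers recognize their letters by the register.

These proofs only use that the accepting worlds meet every nondegenerate subinterval of $[0,2]$. The lower bounds therefore persist if the unknown value is bounded by 2, or is known to be rational.

If the unknown quantity is a threshold instead of an initial value, even conditional resets are unnecessary. The next theorem is the only place where we extend the syntax of comparisons.

**Theorem 9.** *If clocks may also be compared with one rigid constant $p\in\mathbb R_{\ge0}$ of unknown value, then realization is undecidable with a single unconditional clock, even if everything except $p$ is known initially.*

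*Proof Idea.* A tape cell is identified by the delay before its letter. The world in which $p$ equals this delay watches the cell.

In view of Theorems 7 and 9, we look for a decision procedure for theories with known constants and at most one conditional clock. Theorem 8 tells us how much space it will need.

## 5 Deciding Realization

We translate programs into deterministic timed automata and first deal with finitely many worlds. We then reduce the cases with at most one conditional clock to this one.

### 5.1 Finitely Many Worlds

For $K\ge1$, the *type* of a valuation records, for each clock, which of the sets $\{0\},(0,1),\{1\},\dots,\{K\},(K,\infty)$ contains its value.

**Definition 10.** An *uncertain automaton* is a tuple $\mathcal A=(Q,\Sigma,X,K,\mathit{step},I,F)$ with finite sets of states $Q$, letters $\Sigma$, and clocks $X$, and with $F\subseteq Q$. The function $\mathit{step}$ maps a state, a type, and a letter to a new state and a set of clocks to be reset. A configuration $(q,\nu)$ is *initial* if $(q,\mathrm{type}(\nu))\in I$.

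A *solution* is a timed word that leads every initial configuration, started at time 0, to a state in $F$. A clock is *unconditional* if the letter alone determines whether it is reset.

Throughout, $g$ is an upper bound on $\log|Q|$, $|\Sigma|$, $|X|$, $K$, and the space needed to evaluate $\mathit{step}$, $I$, and $F$. We write $T=K+1$. A program is *simple* if no symbol has object arguments, constants are unary, and neither $\pi$ nor $\|$ occurs.

**Lemma 11.** *Every program $\Delta$ effectively determines an uncertain automaton that has a solution iff $\Delta$ has a realization. The same correspondence holds for each world separately. The number of conditional clocks does not increase, and $g\le2^{\mathrm{poly}(|\Delta|)}$. For simple programs, $g\le\mathrm{poly}(|\Delta|)$.*

**Lemma 12.** *Consider $J$ configurations of $\mathcal A$ whose clock values are multiples of $1/d$ and at most $T$. Whether one timed word leads all of them to $F$ is decidable in space $\mathrm{poly}(J,g,\log d)$. This remains true if timestamps below $T$ must be multiples of $2/d$.*

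These lemmas already identify two relaxations that preserve decidability.

**Theorem 13.** *For uncertain clocked BATs with any number of conditional clocks, reachability is in EXPSPACE. If $\mathcal D_0$ fixes the value of every clock, then realization is in 2EXPSPACE.*

*Proof.* For reachability, apply Lemma 11 to the program that iterates arbitrary actions and then tests $\phi$. The formula is reachable iff every initial configuration can reach $F$. This depends only on the region of the configuration, and every region has a representative with values at most $T$ and denominator $|X|+1$. Apply Lemma 12 with $J=1$ to each representative in turn.

If all clock values are fixed, they are natural numbers at most $K$, and there are at most $|Q|$ initial configurations. Apply Lemma 12 to all of them together. ∎

### 5.2 Openings

By time $T$, every clock has been reset or exceeds $K$. We therefore treat the first $T$ time units separately.

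An *opening* is a timed word $w$ with timestamps in $[0,T)$. Its *belief* $\mathrm{Bel}(w)$ is the set of configurations reached at time $T$ by reading $w$ from the initial configurations, with clock values above $K$ replaced by $T$. This replacement does not affect any later step. Hence a continuation with timestamps at least $T$ extends $w$ to a solution iff it leads all of $\mathrm{Bel}(w)$ to $F$.

The *phases* of $w$ are 0 and the fractional parts of its timestamps, written $0=\theta_0<\dots<\theta_r$. The *column* $C_i$ is the tuple $(u_0,\dots,u_{T-1})$, where $u_j$ is the sequence of letters at time $j+\theta_i$. Its *effect* is the table that gives, for each $j$, state, and type, the state and the set of resets produced by reading $u_j$ without delay. An effect has $2^{\mathrm{poly}(g)}$ bits, however long the $u_j$ are.

Following the stacking idea of [11], we read an opening column by column.

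**Lemma 14.** *There is a nondeterministic automaton $\mathcal N$ with $\varepsilon$-moves and $2^{\mathrm{poly}(g)}$ states that reads columns. Its moves depend only on their effects and can be computed in space $2^{\mathrm{poly}(g)}$. For every opening $w$, it has the following properties.*

1. *Every state has a label $(q,e)$, with $q\in Q$ and $e:X\to\{0,\dots,2T\}$, which is constant along runs.*
2. *Moves may mark clocks. An accepting run on the columns of $w$ marks each clock $x$ exactly once. If $e(x)\le K$, it does so while reading some column $C_i$.*
3. *Let the outcome of such a run be the configuration with state $q$ in which $x$ has the value $e(x)-\theta_i$ if $e(x)\le K$, and $T$ otherwise. Then the set of outcomes is $\mathrm{Bel}(w)$.*

A belief may be arbitrarily large even with one clock, as Example 5 suggests. The next lemma shows that arbitrarily large beliefs are never needed.

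**Lemma 15.** *Suppose that $\mathcal A$ has at most one conditional clock, and let $L=(|X|+1)\,4^{|\mathcal N|}$. For every opening $w$, there is an opening $w'$ with at most $L$ phases and $\mathrm{Bel}(w')\subseteq\mathrm{Bel}(w)$.*

*Proof Idea.* We delete the columns between two positions at which $\mathcal N$ has the same reachable and the same co-reachable states. A run on the shorter word marks the conditional clock on one side of the cut. We keep that side and complete it to a run on the original word.

With two conditional clocks, the marks may lie on opposite sides of the cut, so the shorter opening can produce a new combination of values. Theorem 7 shows that this obstacle cannot be removed.

**Lemma 16.** *The existence of a solution can be decided in space $2^{2^{\mathrm{poly}(g)}}$ if $\mathcal A$ has at most one conditional clock, and in space $2^{\mathrm{poly}(g)}$ if it has none.*

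*Proof Idea.* In the first case, Lemma 15 lets us move the opening onto a fixed grid, after which finitely many worlds represent all others. In the second case, all configurations in a belief share their valuation, and a subset construction on $\mathcal N$ computes their states.

### 5.3 Complexity

The lower and upper bounds now match.

**Theorem 17.** *Realization over uncertain clocked BATs, with unrestricted arities and binary constants, is*

1. *2EXPSPACE-complete if no clock is conditional,*
2. *3EXPSPACE-complete if at most one clock is conditional, and*
3. *undecidable if two conditional clocks are allowed.*

*For simple programs, the three cases are EXPSPACE-complete, 2EXPSPACE-complete, and undecidable, respectively.*

*Proof.* The upper bounds follow from Lemmas 11 and 16, and the general lower bounds are Theorems 7 and 8. The programs of Theorem 7 are simple. Those of Theorem 8 become simple if each register is replaced by $n$ Boolean variables. The proof is then unchanged, except that $B=2^n$, which gives the two remaining lower bounds. ∎

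## 6 Conclusion

We have examined the assumption of complete initial information in finite-domain clocked BATs. Reachability is decidable without it, and so is realization as long as the initial clock values are known. A single unknown value, however, makes realization undecidable with two conditional clocks. With at most one conditional clock, any number of unknown values can be handled, and that one clock costs exactly one exponential in space.

Our results concern action sequences that are fixed in advance. It would be interesting to know how the boundary moves when the agent can sense clock comparisons and adapt its later actions to the results.

## A Proofs

### Proof of Lemma 4

Take two objects, 0 and 1. Each Boolean variable becomes a fluent without object arguments. Each register becomes an $n$-ary fluent whose argument tuples index its bits in lexicographic order. This order has a quantifier-free definition $\prec$ of size $O(n^2)$. Incrementing a register $P$ flips $P(\vec o)$ iff $\forall\vec o\,'(\vec o\,'\prec\vec o\supset P(\vec o\,'))$. Copying and the register tests also have first-order definitions of polynomial size.

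Each letter becomes an action, and we add an action $\mathit{sync}$. All these actions are always possible. The SSAs perform the monitor's update when the action is a letter, and leave relational fluents unchanged otherwise. A violated requirement permanently sets a fluent $\mathit{Fail}$.

Reset conditions must be time-independent. A letter therefore records in a fluent $\mathit{Reset}_c$ whether clock $c$ is to be reset, and the reset condition of $c$ is $a=\mathit{sync}\wedge\mathit{Reset}_c(s)$. For a clock that is reset at every letter, or never, we use $a=\mathit{sync}$ or False instead.

Let $a_1,\dots,a_k$ be the letters, let $\mathit{Acc}$ be the designated variable, and put

$$\lambda=(a_1|\cdots|a_k);\mathit{sync},\qquad \delta=\lambda;(\mathit{wait}();\lambda)^*;(\mathit{Acc}\wedge\neg\mathit{Fail})? .$$

The executions of the part before the test correspond exactly to the timed words starting at time 0. The test succeeds in a world iff the monitor accepts in that world. ∎

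### Proof of Lemma 6

(1) The worlds with initial value at least 1 watch the first letter. By (W2) and (W3), the flagged letters occur at times $0,1,\dots,h+1$, and all letters of $r_j$ occur in $[j,j+1)$.

Suppose that letter $i<m-1$ of $r_0$ has a watcher. By (W1), $t_i<t_{i+1}$. The worlds with initial value in $[1-t_{i+1},1-t_i)$ first find $x\ge1$ at letter $i+1$, and this is a nondegenerate interval in $(0,1)$. By induction, the times increase strictly and every letter of $r_0$ has a watcher.

Now let $1\le j\le h$, and suppose that a watcher of letter $i$ had an own letter at time $j-1+t_i$. Since $\mathit{stop}$ occurs at time $h+1$, there is a first letter at time at least $j+t_i$. The watcher does not reset $x$ in between, so it finds $x\ge1$ there. By (W2), $x=1$. The letter is therefore its own, occurs at time $j+t_i$, and belongs to $r_j$.

Every row thus contains $m$ distinct own letters, in the order of their watchers. If no row is longer than $m$, these are all its letters, and the symbol checks in (W2) give (V).

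(2) A watcher of letter $i$ finds $x=1/m>0$ at the next letter. It finds $x=1$ exactly at letter $i$ of each later row, and at $\mathit{stop}$ if $i=0$. At all other later letters it finds $x<1$. The symbol checks hold by (V). ∎

### Proof of Theorem 7

We add a clock $y$, initially zero, and one more rule.

- **(W4)** A watcher resets $y$ at the letter directly following each of its own letters. On every such occasion except the first, it requires $y=1$ before the reset.

If $\mathcal M$ accepts $u$, take a tableau with (H) and (V), timed as in Lemma 6(2). The letters following those of a watcher of letter $i$ occur at the times $j+(i+1)/m$. So (W4) holds as well, and every world accepts.

Conversely, suppose that every world accepts. Use the notation of Lemma 6(1), and put $t_m=1$. For a watcher of letter $i$, the letter following its own letter in $r_0$ occurs at time $t_{i+1}$. By (W4) and induction on $j$, the letter following its own letter in $r_j$ occurs at time $j+t_{i+1}$. As $t_i<t_{i+1}$, it is the first letter with this timestamp.

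If $i<m-1$, this is an own letter of the watchers of letter $i+1$. If $i=m-1$, it is the flagged letter at time $j+1$. Hence every row has exactly $m$ letters. By Lemma 6(1), (V) holds, and so $\mathcal M$ accepts $u$.

The monitor has no registers. Lemma 4 thus reduces the acceptance problem for Turing machines to realization for theories of the stated form. ∎

### Proof of Theorem 8

Let $B=2^{2^n}$. In both constructions, a register $\mathit{Pos}$ counts the letters modulo $B$ in every world, dividing the word into *blocks* of $B$ letters. When a world becomes a watcher, it copies $\mathit{Pos}$ into a register $\mathit{Mine}$.

(1) Let $\mathcal M$ use at most $2^{2^{2^n}}$ cells on $u$, with $n$ polynomial in $|u|$. We read the bits of a block as a number, least significant bit first. In addition to (W1)–(W3), every world requires the following:

- The first block has value zero.
- A letter other than the very first is flagged iff it directly follows a complete block whose bits are all 1.

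Every world also keeps a variable $\mathit{Carry}$, which is true iff all earlier bits of the current block are 1. At each letter other than $\mathit{stop}$ with $\mathit{Pos}=\mathit{Mine}$, including the one that made it a watcher, a watcher reads the bit $b$. It requires $b$ to equal its stored bit, if it has one, and then stores $b\oplus\mathit{Carry}$.

Suppose that every world accepts. Row $r_0$ contains the whole first block, so by Lemma 6(1) all $B$ positions have watchers. Together, they ensure that the value of each block is that of its predecessor plus one, modulo $2^B$. Every row therefore has exactly $2^B$ blocks. Lemma 6(1) gives (V), and $\mathcal M$ accepts $u$.

Conversely, if $\mathcal M$ accepts $u$, there is a tableau with (H), (V), and rows of length $B2^B\ge2^{2^{2^n}}$. Number the blocks of each row from $0$ to $2^B-1$, and use the timing of Lemma 6(2). Then all requirements hold in all worlds.

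(2) Let $\mathcal M$ use at most $B$ cells on $u$. Worlds become watchers as before, but $x$ is never reset and (W1)–(W3) are dropped. We add a clock $y$ that is reset at every letter and a clock $z$ that is never reset, both initially zero.

Every world requires $y>0$ at all letters but the first, $z<1$ throughout $r_0$, and that a letter is flagged iff $\mathit{Pos}=0$. A watcher regards the letters with $\mathit{Pos}=\mathit{Mine}$ as its own and performs the symbol check of (W2) on them.

If every world accepts, all rows have length $B$, and $r_0$ has times $0=t_0<\dots<t_{B-1}<1$. Letter 0 is watched by the worlds in $[1,\infty)$, and letter $i>0$ by those in $[1-t_i,1-t_{i-1})$. So (V) holds. Conversely, a tableau with (H), (V), and rows of length $B$, timed as in Lemma 6(2), is accepted in all worlds.

In both cases, Lemma 4 completes a polynomial-time reduction. ∎

### Proof of Theorem 9

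We use the construction of Lemma 4, with a $\mathit{wait}()$ before every letter. The only clock $x$ starts at zero and is reset by every $\mathit{sync}$, so at each letter it holds the preceding delay. Worlds now correspond to values of $p$. Besides (H), each world requires the following.

1. If $x\ge p$ at a letter, then $x>p$ at the next letter of the same row.
2. Either every row or no row contains a letter with $x=p$.
3. The upper symbol of each row letter with $x=p$ equals the lower symbol of the previous such letter, if there is one.

Suppose that all worlds accept. Taking $p$ to be the delay before a given letter, the first requirement shows that delays increase strictly within each row. By the second, all rows use the same set of delays. They therefore have equal length and equal delays at equal positions, and the third requirement gives (V).

Conversely, take a tableau with (H), (V), and rows of length $m$, and use the delays $1,\dots,m$ in every row. It is accepted for every $p$. So a realization exists iff $\mathcal M$ accepts $u$. ∎

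### Proof of Lemma 11

As with characteristic graphs [5], the programs that remain after at least one step of $\delta$ belong to a finite set $R(\delta)$:

- For an action or $\mathit{wait}()$, it is $\{\mathit{nil}\}$. For a test, it is empty.
- For a choice, it is the union over the alternatives.
- $R(\delta_1;\delta_2)=\{\gamma;\delta_2\mid\gamma\in R(\delta_1)\}\cup R(\delta_2)$.
- $R(\delta^*)=\{\gamma;\delta^*\mid\gamma\in R(\delta)\}$.
- $R(\delta_1\|\delta_2)=\{\gamma_1\|\gamma_2\mid\gamma_i\in R(\delta_i)\cup\{\delta_i\}\}$.

Let $\mathcal O$ be the set of objects. By induction, $|R(\delta)|+1\le(|\mathcal O|+2)^{|\delta|}$, and $|R(\delta)|\le|\delta|$ for simple programs.

The letters of $\mathcal A$ are the ground actions other than waits, together with $\mathit{wait}$ and $\mathit{end}$. Its clocks are the ground clocks and a clock $z$, which starts at zero and is reset by every letter. The constant $K$ is the largest constant in $\Delta$, and at least 1.

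There are two absorbing states, $\mathit{acc}$ and $\mathit{rej}$, and $F=\{\mathit{acc}\}$. Every other state consists of a truth assignment to the ground atoms, a set $P\subseteq R(\delta)\cup\{\delta\}$, and a bit recording whether the last letter was $\mathit{wait}$. The initial configurations are the worlds, with $P=\{\delta\}$ and this bit false.

From a non-absorbing state, $\mathcal A$ moves to $\mathit{rej}$ if $z>0$ and the bit is false. Otherwise, on $\mathit{end}$ it moves to $\mathit{acc}$ if some program in $P$ is final, and to $\mathit{rej}$ if none is. On any other letter, it applies the SSAs of the relational fluents, performs the resets of the action, and replaces $P$ by the set of its successors under that action. The letter $\mathit{wait}$ resets only $z$.

All this depends only on the state, the type, and the letter. In particular, clocked formulas cannot inspect the argument of $\mathit{wait}$. We reset unconditional clocks according to the letter in every case, including moves into and within the absorbing states, so they remain unconditional.

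Given an action sequence, timestamp each action with the sum of the preceding waits, and append $\mathit{end}$ at the total time. By induction on the sequence, $\mathcal A$ tracks the atoms, the clocks, and the possible remaining programs of each world. It accepts in a world iff the sequence is a successful execution there.

Conversely, in an accepted word, time passes only directly after $\mathit{wait}$ letters up to the first $\mathit{end}$. That prefix thus comes from an action sequence, which is the same for all worlds. The bounds on $g$ follow by counting ground atoms, ground actions, and remaining programs. ∎

### Proof of Lemma 12

We use the following facts from [2]. Region equivalence is a time-abstract bisimulation. A region for $c$ clocks and maximal integer constant $K'$ can be stored, and its successors computed, in space $\mathrm{poly}(c,\log K')$.

Take $J$ copies of $\mathcal A$ with disjoint clocks, all reading the same word, and multiply all times by $d$. The product starts in an integer valuation. A node of its region graph takes $\mathrm{poly}(J,g,\log d)$ bits, so a path to $F^J$ can be guessed in that space. Savitch's theorem removes the nondeterminism.

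For the restriction on timestamps, add a clock for global time and a clock that a silent transition may reset when it reaches $2/d$ in the original scale. Both start at zero. Before time $T$, allow letters only when the latter clock is zero. ∎

### Proof of Lemma 14

Initial values above $K$ may be replaced by $T$, so we only consider initial values at most $T$. We call $[j,j+1)$ *unit* $j$. For a run of $\mathcal A$ on $w$ and $0\le j\le T$, let $(q_j,\nu_j)$ be the configuration at time $j$, before any letter with that timestamp. Write

$$\nu_j(x)=e_j(x)-\eta_j(x),\qquad e_j(x)=\lceil\nu_j(x)\rceil\le2T,\quad\eta_j(x)\in[0,1).$$

Two observations describe what happens in unit $j<T$.

**(a)** Consider time $j+\theta$. If $x$ has not yet been reset in this unit, its value is $e_j(x)+\theta-\eta_j(x)$. Its type is then determined by $e_j(x)$ and by whether $\theta$ is below, equal to, or above $\eta_j(x)$. If $x$ has been reset in this unit, its value is zero if the latest reset was at phase $\theta$, and lies in $(0,1)$ otherwise.

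**(b)** If $x$ is not reset in unit $j$, then $e_{j+1}(x)=e_j(x)+1$ and $\eta_{j+1}(x)=\eta_j(x)$. Otherwise, $e_{j+1}(x)=1$ and $\eta_{j+1}(x)$ is the phase of its last reset in this unit.

*Construction.* The automaton $\mathcal N$ initially guesses all $q_j$ and $e_j$, with $e_0\le T$ and $e_j\ge1$ for $j\ge1$, and keeps them in its state. Its label is $(q_T,e_T)$. It then reads the columns. At any point after the first column, it may process an additional empty column by an $\varepsilon$-move.

For each pair $(j,x)$, it places a *marker* on exactly one processed column, which represents $\eta_j(x)$. It remembers which markers have been placed. Marking the clock $x$ means placing the marker $(T,x)$.

For every unit $j<T$, it stores a current state of $\mathcal A$, initially $q_j$, and the set of clocks reset so far in that unit. By (a), it knows the type with which each unit enters the current column. It can therefore advance all units using the effect of the column. It accepts if all markers have been placed and the following checks succeed.

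- The guessed initial values are nonnegative, and their type together with $q_0$ belongs to $I$. This is determined by $e_0$ and by which markers $(0,x)$ lie on the first column.
- For each $j<T$, the simulation of unit $j$ ends in $q_{j+1}$.
- Condition (b) holds. This needs two more bits for each $(j,x)$: whether the markers $(j,x)$ and $(j+1,x)$ were placed together, and whether the latest column with a reset of $x$ in unit $j$ carried the marker $(j+1,x)$.

A state has $\mathrm{poly}(g)$ bits, and the moves can be computed from the effects within the stated space.

*Correctness.* A run of $\mathcal A$ yields an accepting run of $\mathcal N$, with $\varepsilon$-moves at those $\eta_0(x)$ that are not phases of $w$.

Conversely, take an accepting run of $\mathcal N$. Assign increasing real phases to its $\varepsilon$-moves, in the appropriate gaps between $\theta_0,\dots,\theta_r,1$. Define $\eta_j$ from the markers, and put $\nu_j=e_j-\eta_j$. Then $(q_0,\nu_0)$ is initial. By (a), (b), and induction on $j$, the run of $\mathcal A$ from this configuration is in $(q_j,\nu_j)$ at time $j$.

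Finally, $\nu_T(x)\le K$ iff $e_T(x)\le K$. In that case $x$ has been reset, and by (b) the marker $(T,x)$ lies on the column of $w$ containing its last reset. This proves properties 2 and 3. ∎

### Proof of Lemma 15

Let $w$ have columns $C_0,\dots,C_r$ with $r+1>L$. It suffices to remove at least one phase without adding a configuration to the belief.

Call a column *pinned* if it contains the last reset in $w$ of some unconditional clock. At most $|X|$ columns are pinned. For $0\le i\le r$, define:

- $A_i$, the set of states that $\mathcal N$ can reach from an initial state by reading $C_0\cdots C_i$;
- $Z_i$, the set of states from which it can accept $C_{i+1}\cdots C_r$;
- $p_i$, the number of pinned columns among $C_0,\dots,C_i$.

In the first two definitions, $\varepsilon$-moves are allowed. There are at most $L$ triples $(A_i,Z_i,p_i)$, so two indices $i<i'$ have the same triple. Obtain $w'$ by deleting the letters in $C_{i+1},\dots,C_{i'}$, leaving all other timestamps unchanged.

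No pinned column is deleted. Each unconditional clock therefore has the same last reset in $w$ and $w'$, or is reset in neither. So it has one and the same value throughout $\mathrm{Bel}(w)\cup\mathrm{Bel}(w')$.

Now take a configuration in $\mathrm{Bel}(w')$. By Lemma 14, it is the outcome of an accepting run $\rho_1\rho_2$, where $\rho_1$ reads $C_0\cdots C_i$ and $\rho_2$ reads $C_{i'+1}\cdots C_r$. The state $z$ between the two parts satisfies

$$z\in A_i=A_{i'}\qquad\text{and}\qquad z\in Z_{i'}=Z_i.$$

If the conditional clock is marked in $\rho_1$, or if there is no conditional clock, extend $\rho_1$ by an accepting run from $z$ on $C_{i+1}\cdots C_r$. Otherwise, precede $\rho_2$ by a run from an initial state to $z$ on $C_0\cdots C_{i'}$.

In either case we obtain an accepting run on the columns of $w$. It passes through $z$ and so has the same label. It also retains the move that marks the conditional clock, and if that move reads a column, the phase of this column is unchanged. The two outcomes thus agree on the state and on the conditional clock. They agree on the unconditional clocks by the argument above. Hence the configuration belongs to $\mathrm{Bel}(w)$. ∎

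### Proof of Lemma 16

**At most one conditional clock.** Suppose that there is a solution. By Lemma 15, we may replace its opening by one with phases $0=\theta_0<\dots<\theta_r$, where $r<L$, and keep its continuation.

Choose an increasing bijection $\beta:\mathbb R\to\mathbb R$ with $\beta(t+1)=\beta(t)+1$ and $\beta(\theta_i)=i/L$. For all reals $s,t$ and integers $c$,

$$t-s\bowtie c\iff\beta(t)-\beta(s)\bowtie c .$$

Regard an initial value $v$ as a reset at time $-v$. The map $v\mapsto-\beta(-v)$ is a type-preserving bijection on initial values. Applying it together with $\beta$ on the timestamps preserves the types along every run. So there is a solution whose timestamps below $T$ are multiples of $1/L$.

For words of this form, replace every initial value above $K$ by $T$. Replace every other initial value that lies strictly between consecutive multiples of $1/L$ by their midpoint. This preserves the initial type. As long as a clock has not been reset, it also preserves its type at every letter: before time $T$ because timestamps lie on the grid, and from time $T$ on because the clock exceeds $K$. By induction, the two runs have the same states and resets.

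It therefore suffices to consider the initial configurations whose values are multiples of $1/(2L)$ and at most $T$. Their number is

$$J\le|Q|\,(2LT+1)^{|X|}\le2^{2^{\mathrm{poly}(g)}} .$$

Lemma 12, with $d=2L$ and restricted timestamps, gives the claimed bound.

**No conditional clock.** Every belief now has the form $S\times\{\nu\}$ with $S\subseteq Q$. We guess an opening column by column. Each column is guessed letter by letter, and only its effect is stored. We maintain the set of states that $\mathcal N$ can reach on the columns so far. At the end, the labels of the accepting states in this set give $S$.

For each clock, we also maintain the unit of its latest reset so far, if any. We record the relative order of the columns containing these resets, and which of them is the first column. A new column supersedes the recorded reset of a clock iff it resets that clock in the same or a later unit. This information takes $\mathrm{poly}(g)$ bits and determines the region of $\nu$.

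Choose a valuation $\nu'$ in this region with denominator $|X|+1$ and values at most $T$. In the product of $|S|$ copies of $\mathcal A$, the valuations $(\nu,\dots,\nu)$ and $(\nu',\dots,\nu')$ are region-equivalent. So the opening extends to a solution iff one word leads all of $S\times\{\nu'\}$ to $F$, which Lemma 12 decides.

The whole procedure uses nondeterministic space $2^{\mathrm{poly}(g)}$, and Savitch's theorem completes the proof. ∎
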